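# Discounted LQR: the exact exponential trade-off between controller order and the price of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal gain of a discrete-time discounted LQR problem may fail to stabilize the plant, and stability then has a price. We determine how this price depends on the order $N$ of a linear time-invariant controller started from rest. Suppose that the initial states excite eigenvalues of the optimal closed loop of modulus greater than one. Then the least excess cost is $e^{-2\kappa N}$ up to a polynomial factor in $N$, and up to a constant factor when these eigenvalues are semisimple. The exponent $\kappa$ is the value of an explicit zero-sum game. The same law holds when the closed-loop poles are confined to a compact region, and for regular $H_2$ output-feedback problems. We then consider plants with $n$ states and $m$ inputs whose optimal closed loop has no eigenvalue on the unit circle. A least-squares design gives a stabilizing controller that is at least as good as every stabilizing static gain from every initial state. Its order is $O(mn^2)$, with a constant that depends only on the discount factor. Order $n^2/2-n$ can be necessary, even with a single input.

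## I. Introduction

Discounting can make the optimal feedback of a linear quadratic regulator (LQR) problem destabilizing [1]–[3]. If the discount factor $\gamma$ may be changed, moving it towards one restores stability [2], [4]. De Brusse, Daafouz, Granzotto, Postoyan and Nešić [1] study the case where $\gamma$ is imposed. They construct stabilizing static gains by linear matrix inequalities (LMIs) and by a variant of policy iteration. They leave open how large the resulting loss is and, following a suggestion of L. Mirkin, what more general controllers can achieve. This leads to two questions.

1) What is the smallest loss that a stabilizing controller with $N$ states can achieve?
2) Finding the best stabilizing static gain is a nonconvex problem. Can one compute a controller of moderate order that is guaranteed to be as good?

We answer both for linear time-invariant controllers with zero initial state.

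For question 1), we give upper and lower bounds with the same exponential rate (Theorem 1). The rate depends only on $\gamma$, on the excited eigenvalues of the optimal closed loop outside the closed unit disk, and on their geometric multiplicities. Controllers that attain it must cluster all but a vanishing fraction of their closed-loop poles near finitely many points of the unit circle. The result extends to compact pole regions and to regular $H_2$ output feedback, with or without discounting (Theorem 2).

For question 2), assume that the optimal closed loop has no eigenvalue on the unit circle. One least-squares problem with prescribed poles then gives a controller that is no worse than any stabilizing controller of order $N$, from any initial state (Theorem 3). Its order is bounded in terms of $\gamma$, $N$ and the dimensions alone. For $N=0$ the bound is quadratic in $n$ when $\gamma$ and $m$ are fixed, and this growth is optimal (Theorem 4).

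Quadratic control with pole constraints has been approached through auxiliary costs, fixed-structure optimization and LMIs [5]–[8]. That unbounded order removes the loss follows from Runge's theorem and the Youla parametrization, and we do not claim this as new. For scalar functions, the error of approximation with prescribed poles is classically expressed by a Blaschke product [9], [10], and choosing the poles is an extremal problem of Zolotarev type [11]. We build on these ideas. To our knowledge, the sharp law for matrix functions of given McMillan degree, and hence for controller order, is new. Competing with static gains through a larger convex class is familiar from disturbance-response control [12], [13]. There the comparison is approximate, and the memory depends on the accuracy and on stability constants. In Theorem 3 the comparison is exact and the memory depends on neither. A different benefit of dynamic state feedback, for co-stabilization, is studied in [14].

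Section II collects the notation and Section III formulates the problem. Sections IV and V treat questions 1) and 2), respectively. Section VI concludes.

## II. Notation

The open unit disk is $\mathbb D$, the spectral radius is $\rho(\cdot)$, and $\|\cdot\|$ is the Frobenius norm. The McMillan degree of a proper rational matrix $Y$ is $\deg Y$. It is subadditive under sums and products. Given $\gamma\in(0,1]$, we set $r:=\gamma^{-1/2}$ and
$$\|Y\|_\gamma^2:=\frac1{2\pi}\int_0^{2\pi}\|Y(re^{i\theta})\|^2d\theta ,$$
with inner product $\langle\cdot,\cdot\rangle$. Functions analytic on $|z|\le r$ are orthogonal to strictly proper rational functions with all poles in $|z|<r$. For $|p|<r$, let
$$b_p(z):=\frac{\sqrt\gamma\,(z-p)}{1-\gamma\bar pz},\qquad G(z,p):=-\log|b_p(z)| .$$
Thus $|b_p|=1$ on $|z|=r$, and $G$ is the Green function of the disk $|z|<r$. If $a$ is a monic polynomial with roots $p_i$ in this disk, $b[a]:=\prod_ib_{p_i}$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the controller, the approximant or their order.

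## III. Problem statement

### A. Discounted LQR

Consider
$$x_{k+1}=Ax_k+Bu_k,\qquad J_\gamma=\sum_{k\ge0}\gamma^k\big(x_k^\top Qx_k+u_k^\top Ru_k\big),\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $Q\succ0$ and $R\succ0$. The closed-loop eigenvalues are required to lie in a set $\mathcal D$.

**Standing Assumption 1 (SA1).** Either $\mathcal D=\mathbb D$ and $\gamma<1$, or $\mathcal D$ is a nonempty compact subset of $\{|z|<r\}$ that is symmetric about the real axis. □

**Standing Assumption 2 (SA2).** There is a real gain $K_0$ such that $F_0:=A+BK_0$ has its eigenvalues in $\mathcal D$. □

The problem of [1] corresponds to $\mathcal D=\mathbb D$, for which SA2 is stabilizability. Let $P_\gamma$ be the positive definite solution of the discounted Riccati equation, and set
$$H:=R+\gamma B^\top P_\gamma B,\qquad K_\gamma:=-\gamma H^{-1}B^\top P_\gamma A,\qquad F:=A+BK_\gamma .$$
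The optimal cost is $x_0^\top P_\gamma x_0$, and $\rho(F)<r$. Along any trajectory with $\gamma^k\|x_k\|^2\to0$, completing squares gives
$$J_\gamma-x_0^\top P_\gamma x_0=\sum_{k\ge0}\gamma^k\|H^{1/2}(u_k-K_\gamma x_k)\|^2.\tag{2}$$

**Example 1** (from [1]). Let $A=\begin{bmatrix}-0.97&0\\3.88&0.97\end{bmatrix}$, $B=\begin{bmatrix}2\\-1\end{bmatrix}$, $Q=\operatorname{diag}(2,3)$, $R=5$ and $\gamma=0.1$. The eigenvalues of $F$ are approximately $1.0212$ and $-0.618$, so $K_\gamma$ is not stabilizing. □

### B. Dynamic controllers

A controller $\mathcal C$ of order $N\ge0$ is a real system
$$\xi_{k+1}=A_c\xi_k+B_cx_k,\qquad u_k=C_c\xi_k+D_cx_k,\qquad \xi_0=0\in\mathbb R^N .\tag{3}$$
It is *admissible* if
$$\mathcal A:=\begin{bmatrix}A+BD_c&BC_c\\B_c&A_c\end{bmatrix}$$
has its eigenvalues in $\mathcal D$. We write $J_\gamma(x_0,\mathcal C)$ for its cost.

In closed loop, $x_k=X_kx_0$ and $u_k=U_kx_0$. The *responses* $X:=\sum_kX_kz^{-k-1}$ and $U:=\sum_kU_kz^{-k-1}$ have a joint realization with state matrix $\mathcal A$, and
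$$(zI-A)X-BU=I.\tag{4}$$
Let $V:=U-K_\gamma X$. For an admissible controller, (2) and (4) give
$$X=(zI-F)^{-1}(I+BV),\qquad J_\gamma(x_0,\mathcal C)-x_0^\top P_\gamma x_0=\gamma^{-1}\|H^{1/2}Vx_0\|_\gamma^2 .\tag{5}$$
Equation (4) is the system-level parametrization of [15]. We need its converse with an exact count of states.

**Lemma 1.** Let $X,U$ be real, strictly proper and rational, and suppose that they satisfy (4). Let $d:=\deg\begin{bmatrix}X\\U\end{bmatrix}$. Then $X,U$ are the responses of a controller of order $d-n$ whose closed-loop eigenvalues are the poles of $\begin{bmatrix}X\\U\end{bmatrix}$. □

*Proof.* Take a minimal realization $X_k=C_x\mathcal A^k\mathcal B$, $U_k=C_u\mathcal A^k\mathcal B$. By (4), $C_x\mathcal B=I$ and $(C_x\mathcal A-AC_x-BC_u)\mathcal A^k\mathcal B=0$ for all $k$. Controllability gives $C_x\mathcal A=AC_x+BC_u$. In coordinates adapted to $\mathbb R^d=\operatorname{im}\mathcal B\oplus\ker C_x$, we have $\mathcal B=\begin{bmatrix}I\\0\end{bmatrix}$ and $C_x=[I\;\;0]$. Write $C_u=[D_c\;\;C_c]$, and call the last block row of $\mathcal A$ $[B_c\;\;A_c]$. The first block row is then $[A+BD_c\;\;BC_c]$, as required. ∎

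### C. Objectives

Fix $E\in\mathbb R^{n\times q}$ of full column rank, and let $x_0$ have second moment $EE^\top$. The case $q=1$ covers a given initial state, and $E=I$ gives the usual trace criterion. The *gap* of $\mathcal C$ is the expectation of $J_\gamma(x_0,\mathcal C)-x_0^\top P_\gamma x_0$. The *price of stability at order $N$* is
$$\Delta_N:=\inf\{\text{gap of }\mathcal C:\ \mathcal C\text{ is admissible and has order at most }N\}.$$
Our first objective is to determine the decay of $\Delta_N$. The second is to construct one controller that matches all stabilizing controllers of a given order, for all initial states at once.

## IV. Exact rate of the price of stability

Let $\Phi$ be a real square matrix with $\rho(\Phi)<r$, and let $\Lambda$ be the set of its eigenvalues outside the closure $\overline{\mathcal D}$. When $\Lambda\ne\emptyset$, let $g_\lambda$ be the geometric multiplicity of $\lambda\in\Lambda$, and let $s$ be the size of the largest Jordan block associated with $\Lambda$. Define
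$$\kappa:=\max_\mu\ \min_{\lambda\in\Lambda}\ \frac1{g_\lambda}\int G(\lambda,p)\,d\mu(p),\tag{6}$$
where $\mu$ ranges over the probability measures on $\overline{\mathcal D}$. Since $G$ is continuous and positive on $\Lambda\times\overline{\mathcal D}$, the maximum is attained and $0<\kappa<\infty$. We call $(\Lambda,s,\kappa)$ the *data* of $\Phi$. In the game (6), the designer distributes closed-loop poles and an adversary selects an offending eigenvalue.

### A. Matrix approximation with restricted poles

Let $Y_\star$ be a real proper rational $m\times q$ matrix with all poles in $|z|<r$. Let $e_d$ be the infimum of $\|Y_\star-Y\|_\gamma$ over real proper rational $Y$ with $\deg Y\le d$ and all poles in $\mathcal D$.

Two observations will be used. First, imposing $Y(\infty)=Y_\star(\infty)$ does not change $e_d$, by orthogonality. Second, $e_d$ is the same for $\mathbb D$ and $\overline{\mathbb D}$, since $Y(z)$ can be replaced by $Y(z/\tau)$ with $\tau\uparrow1$.

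**Proposition 1.** Let $(\Lambda,s,\kappa)$ be the data of the state matrix of a minimal realization of $Y_\star$, with $\Lambda\neq\emptyset$. Then
$$c\,e^{-\kappa d}\le e_d\le C\,d^{\,s-1}e^{-\kappa d}\qquad(d\ge1).\tag{7}$$
Moreover, if $Y$ has a realization whose eigenvalues $p_1,\dots,p_d$ lie in $\overline{\mathcal D}$, then
$$\|Y_\star-Y\|_\gamma\ge c\exp\Big(-\frac1{g_\lambda}\sum_{i=1}^dG(\lambda,p_i)\Big)\qquad(\lambda\in\Lambda).\tag{8}$$
□

*Proof.* We may assume that $\mathcal D$ is compact. We use the Smith–McMillan form $Y_\star=L\Gamma M$ [16, Ch. 6]. Here $L,M$ are real polynomial matrices with polynomial inverses, and $\Gamma$ is rectangular diagonal. At each $\lambda\in\Lambda$, exactly the first $g_\lambda$ diagonal entries of $\Gamma$ have a pole. The orders of these poles are the sizes of the Jordan blocks at $\lambda$.

*Lower bound.* Fix $\lambda\in\Lambda$, write $g=g_\lambda$, and let $k_1,\dots,k_g$ be these orders. Let $\varphi$ be the leading $g\times g$ minor of
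$$L^{-1}(Y_\star-Y)M^{-1}=\Gamma-L^{-1}YM^{-1}.$$
Let $a=\prod_i(z-p_i)$, and let $a_\star$ be the characteristic polynomial of a minimal realization of $Y_\star$.

Any minor of a transfer matrix becomes a polynomial when multiplied by the characteristic polynomial of a realization. By the Cauchy–Binet formula, $aa_\star\varphi$ is therefore a polynomial. Hence $f:=b[a]\,b[a_\star]\,\varphi$ is analytic on $|z|\le r$. On $|z|=r$ we have $|f(z)|\le C\|Y_\star(z)-Y(z)\|^g$. Since $|f|^{2/g}$ is subharmonic,
$$|f(\lambda)|^{1/g}\le C\|Y_\star-Y\|_\gamma .$$

Multiply row $i$ of the minor by $(z-\lambda)^{k_i}$ and let $z\to\lambda$. As $Y$ is analytic at $\lambda$, the function $(z-\lambda)^{k_1+\dots+k_g}\varphi(z)$ tends to a nonzero limit that does not depend on $Y$. The zero of $b[a_\star]$ at $\lambda$ has order exactly $k_1+\dots+k_g$. Thus $|f(\lambda)|=c\,|b[a](\lambda)|$, which proves (8).

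Taking $\mu=d^{-1}\sum_i\delta_{p_i}$ in (6) shows that $g_\lambda^{-1}\sum_iG(\lambda,p_i)\le\kappa d$ for some $\lambda$. This gives the lower bound in (7).

*Upper bound.* By Carathéodory's theorem, (6) has a finitely supported maximizer $\mu$. The objective is concave and invariant under conjugation, so we may take $\mu$ symmetric about the real axis. For an integer $t\ge1$, let
$$b:=\prod_pb_p^{\lfloor t\mu(\{p\})\rfloor}.$$
This function is real, has degree at most $t$, has its zeros in $\mathcal D$, and satisfies
$$|b(\lambda)|\le Ce^{-\kappa g_\lambda t}\qquad(\lambda\in\Lambda).\tag{9}$$

Let $\pi(z):=\prod_{\lambda\in\Lambda}(z-\lambda)^s$. Fix a real polynomial $\pi_0$ with roots in $\mathcal D$ and $\deg\pi_0\ge\deg\pi$. In this proof, $\equiv$ means that two functions agree to order $s$ at $\lambda$, that is, their difference is $O((z-\lambda)^s)$.

Suppose that an analytic germ is given at each $\lambda\in\Lambda$, with conjugate germs at conjugate points. Hermite interpolation gives a unique function $\pi_1/\pi_0$, with $\deg\pi_1<\deg\pi$, that agrees with every germ to order $s$. This function is real. On $|z|=r$ it is bounded by $C$ times the largest derivative of order less than $s$ of the germs at their base points.

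Let $\ell$ be the least common multiple of the $g_\lambda$. Let $S_\lambda$ be the $m\times m$ permutation matrix that cycles the first $g_\lambda$ coordinates and fixes the others. Interpolating entrywise, we obtain $\tilde L,\tilde M,S,h$ such that, at each $\lambda\in\Lambda$,
$$\tilde L\equiv L,\qquad \tilde M\equiv\pi\Gamma M,\qquad S\equiv S_\lambda,\qquad h\equiv b^{\ell/g_\lambda}.$$
Only $h$ depends on $t$. Define
$$\Theta:=\operatorname{diag}(1/b,1,\dots,1),\qquad Z:=\frac h\pi\,\tilde L\,(S\Theta)^\ell\,\tilde M,\qquad Y:=Y_\star-Z .$$

In the product $(S_\lambda\Theta)^\ell$, each of the first $g_\lambda$ coordinates passes through the first position $\ell/g_\lambda$ times. Hence, at $\lambda$,
$$(S\Theta)^\ell\equiv\operatorname{diag}\big(b^{-\ell/g_\lambda}I_{g_\lambda},\,I\big).$$
The rows of $\tilde M$ beyond the first $g_\lambda$ are $\equiv0$ there. It follows that $\pi Z\equiv\tilde L\tilde M\equiv\pi Y_\star$, so $Y$ has no pole at $\lambda$. Thus $Y$ is real and proper, its poles lie in $\mathcal D$, and $\deg Y\le\ell t+d_0$ with $d_0$ independent of $t$.

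On $|z|=r$ the matrix $\Theta$ is unitary, so $\|Z\|_\gamma\le C\max_{|z|=r}|h(z)|$. The function $b^{\ell/g_\lambda}$ is a product of finitely many fixed functions, nonzero at $\lambda$, raised to powers $O(t)$. By (9), its derivatives of order less than $s$ at $\lambda$ are $O(t^{s-1}e^{-\kappa\ell t})$. Therefore $\|Z\|_\gamma\le Ct^{s-1}e^{-\kappa\ell t}$. Choosing $t=\lfloor(d-d_0)/\ell\rfloor$ proves the upper bound for large $d$. The remaining values of $d$ are absorbed in $C$, using $Y=Y_\star(\infty)$. ∎

The matrix $S$ is what makes the bounds meet. It lets the same $\ell t$ poles act in series at a simple eigenvalue and in $g_\lambda$ parallel channels at a multiple one.

### B. State feedback

Let $F_E$ be the restriction of $F$ to the span of the columns of $E,FE,F^2E,\dots$. It describes the optimal modes that the initial states excite.

**Theorem 1.** Let $(\Lambda,s,\kappa)$ be the data of $F_E$. If $\Lambda=\emptyset$, then $\Delta_n=0$. Otherwise,
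$$c\,e^{-2\kappa N}\le\Delta_N\le C\,N^{2(s-1)}e^{-2\kappa N}\qquad(N\ge1).\tag{10}$$
In particular, as $\varepsilon\to0$, the least order of an admissible controller with gap at most $\varepsilon$ is
$$\frac{\log(1/\varepsilon)}{2\kappa}+O\big(1+(s-1)\log\log(1/\varepsilon)\big).$$
□

*Proof.* To a controller, associate $Y:=(U-K_0X)E$. By (4), $XE=(zI-F_0)^{-1}(E+BY)$, so
$$VE=TY+(K_0-K_\gamma)(zI-F_0)^{-1}E,\qquad T:=I+(K_0-K_\gamma)(zI-F_0)^{-1}B.$$
The gain $K_\gamma$ has $V=0$ and corresponds to
$$Y_\star:=(K_\gamma-K_0)(zI-F)^{-1}E .$$
Hence $VE=T(Y-Y_\star)$. Since $\det T=\det(zI-F)/\det(zI-F_0)$, both $T$ and $T^{-1}$ are bounded on $|z|=r$. By (5), the gap of an admissible controller lies between $c\|Y-Y_\star\|_\gamma^2$ and $C\|Y-Y_\star\|^2_\gamma$.

For an admissible controller of order $N$, the function $Y$ has a realization with state matrix $\mathcal A$. Thus $\Delta_N\ge c\,e_{n+N}^2$.

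Conversely, let $Y$ be real and strictly proper, with $\deg Y\le N$ and poles in $\mathcal D$. With $E^+$ a left inverse of $E$, set
$$X=(zI-F_0)^{-1}(I+BYE^+),\qquad U=K_0X+YE^+ .$$
This pair satisfies (4) and $(U-K_0X)E=Y$. It has joint degree at most $n+N$ and poles in $\mathcal D$. Lemma 1 gives $\Delta_N\le Ce_N^2$.

It remains to identify the poles of $Y_\star$. Its realization with state matrix $F_E$ is controllable. If $Fx=\lambda x$ and $(K_\gamma-K_0)x=0$ with $x\ne0$, then $F_0x=\lambda x$, so $\lambda\in\mathcal D$. Hence passing to a minimal realization does not alter the Jordan blocks outside $\overline{\mathcal D}$. If $\Lambda=\emptyset$, then $e_n=0$. Otherwise, (10) follows from Proposition 1, and the last statement follows by solving (10) for $N$. ∎

When $\mathcal D=\mathbb D$ and $\Lambda$ consists of one real eigenvalue $\lambda$, the best pole location is $p=\lambda/|\lambda|$, and
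$$e^{-\kappa}=\left(\frac{\sqrt\gamma\,(|\lambda|-1)}{1-\gamma|\lambda|}\right)^{1/g_\lambda}.\tag{11}$$
Concentration on the stability boundary is necessary in general, as shown next.

**Corollary 1.** Let $\mathcal D=\mathbb D$ and $\Lambda\ne\emptyset$. There is a finite subset $\mathcal S$ of the unit circle with the following property. If stabilizing controllers of order $N\to\infty$ have gap at most $e^{-2\kappa N+o(N)}$, then every neighborhood of $\mathcal S$ contains all but $o(N)$ of their closed-loop eigenvalues. □

*Proof.* The minimax theorem gives weights $y_\lambda\ge0$, summing to one, such that
$$\Psi(p):=\sum_{\lambda\in\Lambda}y_\lambda G(\lambda,p)/g_\lambda\le\kappa\qquad(|p|\le1).$$
The function $\Psi$ is harmonic and unbounded on the connected set $\{|p|<r\}\setminus\Lambda$, so it is not constant on $\mathbb D$. By the maximum principle, $\mathcal S:=\{p\in\overline{\mathbb D}:\Psi(p)=\kappa\}$ is a proper subset of the unit circle. It is finite by real analyticity.

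Let $p_1,\dots,p_{n+N}$ be the closed-loop eigenvalues. The weighted geometric mean of the inequalities (8) shows that the gap is at least $c\exp(-2\sum_i\Psi(p_i))$. Hence $\sum_i(\kappa-\Psi(p_i))\le o(N)$. The terms are nonnegative, and they are bounded away from zero outside any neighborhood of $\mathcal S$. ∎

**Example 1 revisited.** With $E=I$, (11) gives $e^{2\kappa}\approx1.8\times10^4$. Up to constants independent of $N$, each additional state divides the price of stability by this number, and no linear time-invariant design achieves a faster rate. For comparison, applying $K_\gamma$ for $N$ steps and then switching to a fixed stabilizing gain improves the gap by only $1/(\gamma\lambda^2)\approx9.6$ per step. □

### C. Output feedback

Consider now
$$x_{k+1}=Ax_k+B_ww_k+Bu_k,\quad \eta_k=C_\eta x_k+D_{\eta w}w_k+D_{\eta u}u_k,\quad y_k=C_yx_k+D_{yw}w_k,$$
with the controller (3) driven by $y_k$ instead of $x_k$. The cost is $\|T_{\eta w}\|_\gamma^2$, where $T_{\eta w}$ is the closed-loop transfer matrix. For $\gamma=1$ this is the standard $H_2$ cost. The problem is *regular* if
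$$\begin{bmatrix}A-zI&B\\C_\eta&D_{\eta u}\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}A-zI&B_w\\C_y&D_{yw}\end{bmatrix}$$
have full column rank and full row rank, respectively, on $|z|=r$. The gap is measured from the optimum over controllers with closed-loop eigenvalues in $|z|<r$, and $\Delta_N$ is defined as before.

**Theorem 2.** Suppose that the problem is regular and that $A+L_0C_y$ has its eigenvalues in $\mathcal D$ for some real $L_0$. Let $(\Lambda,s,\kappa)$ be the data of the closed-loop matrix formed with a minimal realization of the optimal controller. If $\Lambda\ne\emptyset$, then (10) holds for all $N\ge n$. □

*Proof.* We use the Youla parametrization [17]. Every controller has the same transfer matrix as
$$\hat x_{k+1}=A\hat x_k+Bu_k-L_0(y_k-C_y\hat x_k),\qquad u=K_0\hat x+Y(y-C_y\hat x),\tag{12}$$
where
$$Y=D_c+\begin{bmatrix}D_cC_y-K_0&C_c\end{bmatrix}(zI-\mathcal A)^{-1}\begin{bmatrix}BD_c-L_0\\B_c\end{bmatrix},\qquad \mathcal A=\begin{bmatrix}A+BD_cC_y&BC_c\\B_cC_y&A_c\end{bmatrix}.\tag{13}$$
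Conversely, for any real proper $Y$, the controller (12) has order $n+\deg Y$. Its closed-loop eigenvalues are those of $F_0$, those of $A+L_0C_y$, and the poles of $Y$.

We have $T_{\eta w}=T_1+T_2YT_3$. By regularity, $T_2$ has full column rank and $T_3$ has full row rank on $|z|=r$. Inner–outer factorization then shows that the minimizer $Y_\star$ is unique, real, proper and rational [17]. By orthogonality, the gap equals $\|T_2(Y-Y_\star)T_3\|_\gamma^2$, which is comparable to $\|Y-Y_\star\|_\gamma^2$. Therefore $c\,e_{N+n}^2\le\Delta_N\le C\,e_{N-n}^2$.

Finally, apply (13) to the minimal optimal controller, and let $\lambda\notin\mathcal D$. An unobservable eigenvector $(x,\xi)$ at $\lambda$ satisfies $F_0x=\lambda x$, so $x=0$. Then $A_c\xi=\lambda\xi$ and $C_c\xi=0$, so $\xi=0$, a contradiction. The dual argument, with $A+L_0C_y$, proves controllability at $\lambda$. Hence a minimal realization of $Y_\star$ has the same data as $\mathcal A$, and Proposition 1 applies. ∎

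## V. A stabilizing controller that dominates all static gains

The constants in Theorem 1 depend on the plant. We now give a guarantee that involves no such constants. We return to (1), with $\mathcal D=\mathbb D$ and $\gamma<1$.

### A. Least-squares design

Assume that $F$ has no eigenvalue on the unit circle. Let $\lambda_1,\dots,\lambda_\nu$ be its eigenvalues of modulus greater than one, repeated according to algebraic multiplicity. We assume $\nu\ge1$, since otherwise $K_\gamma$ is stabilizing. Let $c_\gamma$ be the least integer such that
$$\gamma^{c_\gamma/2}\le(1-\sqrt\gamma)/6,\tag{14}$$
and define the real polynomials
$$\chi(z):=\prod_{j=1}^\nu(z-\lambda_j),\qquad\psi(z):=\prod_{j=1}^\nu\big(z-1/\bar\lambda_j\big),\qquad\omega(z):=z^{(c_\gamma+1)\nu}\psi(z).$$
The roots of $\psi$ are the mirror images of the unstable eigenvalues, as in classical minimum-energy stabilization.

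For a monic polynomial $a$ with roots in $\overline{\mathbb D}$, let $\mathcal H(a)$ be the complex space of strictly proper functions with denominator $a$. We use the classical orthogonal decomposition [9], [10]
$$\mathcal H(aa')=\mathcal H(a)\oplus b[a]^{-1}\mathcal H(a').\tag{15}$$
Orthogonality holds because $b[a]f$ is analytic on $|z|\le r$ for $f\in\mathcal H(a)$. Equality follows by counting dimensions.

In this section, $f\equiv f'$ means that $(f-f')/\chi$ is analytic at every $\lambda_j$. We say that $a$ *dominates* $a'$ if, for each $f'\in\mathcal H(a')$, there is $f\in\mathcal H(a)$ with $f\equiv f'$ and $\|f\|_\gamma\le\|f'\|_\gamma$.

**Lemma 2.** The polynomial $\omega^d$ dominates every monic polynomial of degree at most $d$ with roots in $\overline{\mathbb D}$. □

*Proof.* Domination is transitive, and a polynomial dominates its divisors. By (15), if $a$ dominates $a'$, then $a''a$ dominates $a''a'$. Replacing one factor at a time, it therefore suffices to show that $\omega$ dominates $z-p$ for $|p|\le1$.

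The space $\mathcal H(z-p)$ is spanned by the unit vector $k(z):=\sqrt{r^2-|p|^2}/(z-p)$. We first reduce the norm of $k$, and then remove its pole at a smaller expense.

*Step 1: reducing the norm.* Let $\zeta(z):=\chi(z)/z^\nu$. On $|z|=r$, we have $\zeta(z)=\prod_j(1-\gamma\lambda_j\bar z)$, so $|\zeta|\le2^\nu$. On that circle, $|k|^2$ is the Poisson kernel at $p$. Hence
$$|\langle\zeta k,k\rangle|=\prod_j|1-\gamma\lambda_j\bar p|\ge(1-\sqrt\gamma)^\nu .$$
Let $f_1$ be $k$ minus its orthogonal projection on $\zeta k$. Then $f_1\in\mathcal H(z^\nu(z-p))$, $f_1\equiv k$, and
$$\|f_1\|_\gamma^2\le1-\Big(\frac{1-\sqrt\gamma}2\Big)^{2\nu}.$$

*Step 2: isolating the tail.* By (15), $f_1$ is an element of $\mathcal H(z^\nu)$ plus $\beta\,(r/z)^\nu k$, where $|\beta|\le1$. Also, $k-(p/z)^jk\in\mathcal H(z^j)$ for every $j$. Take $j=c_\gamma\nu$ and $t:=(c_\gamma+1)\nu$. Then
$$f_1=f_2+\beta'(r/z)^tk,\qquad f_2\in\mathcal H(z^t),\qquad|\beta'|\le\gamma^{c_\gamma\nu/2}.$$
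The two terms are orthogonal, so $\|f_2\|_\gamma\le\|f_1\|_\gamma$.

*Step 3: moving the pole.* Let
$$\tilde k(z):=k(z)\left(1-\frac{\chi(z)\psi(p)}{\psi(z)\chi(p)}\right).$$
The polynomial $\psi(z)\chi(p)-\chi(z)\psi(p)$ is divisible by $z-p$. Hence $\tilde k\in\mathcal H(\psi)$, and clearly $\tilde k\equiv k$. The identity
$$|p-\lambda_j|^2-|1-\bar\lambda_jp|^2=(|\lambda_j|^2-1)(1-|p|^2)$$
gives $|\psi(p)|\le|\chi(p)|$. For $|z|=r$,
$$\frac{|z-\lambda_j|}{|z-1/\bar\lambda_j|}\le1+\frac{|\lambda_j|-1/|\lambda_j|}{r-1/|\lambda_j|}\le2 .$$
Thus $\|\tilde k\|_\gamma\le1+2^\nu\le3^\nu$.

Now set $f:=f_2+\beta'(r/z)^t\tilde k$. Then $f\in\mathcal H(\omega)$ and $f\equiv k$. By (15) and (14),
$$\|f\|_\gamma^2\le1-\Big(\frac{1-\sqrt\gamma}2\Big)^{2\nu}+\big(3\gamma^{c_\gamma/2}\big)^{2\nu}\le1 .$$
∎

Lemma 2 shows that one fixed denominator can replace a search over all stable pole locations. This leads to the following design.

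**Algorithm 1.** *Input:* $A,B,Q,R,\gamma$ and a benchmark order $N\ge0$.

1. Compute $F$, $H$ and $\omega$.
2. For each standard basis vector $x_0$ of $\mathbb R^n$, minimize $\|H^{1/2}v\|_\gamma$ over $v\in\mathcal H(\omega^{n+N})^m$, subject to
$$(zI-F)^{-1}(x_0+Bv(z))\ \text{ is analytic at }\lambda_1,\dots,\lambda_\nu.\tag{16}$$
Collect the minimizers as the columns of $V^\sharp$.
3. Set $X=(zI-F)^{-1}(I+BV^\sharp)$ and $U=K_\gamma X+V^\sharp$. Return the controller $\mathcal C^\sharp$ given by Lemma 1.

Step 2 is a finite least-squares problem. Let $\Pi\in\mathbb R^{\nu\times n}$ have full row rank and satisfy $\Pi F=F_u\Pi$, where $F_u$ has characteristic polynomial $\chi$. Expand $v=\sum_if_i(z)v_i$ in a basis $(f_i)$ of $\mathcal H(\omega^{n+N})$. Since $(zI-F_u)^{-1}(f_i(z)I-f_i(F_u))$ is analytic at the $\lambda_j$, condition (16) amounts to the $\nu$ linear equations $\Pi x_0+\sum_if_i(F_u)\Pi Bv_i=0$.

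**Theorem 3.** Suppose that $F$ has no eigenvalue on the unit circle and that $\nu\ge1$. Then Algorithm 1 returns a stabilizing controller of order at most $(c_\gamma+2)\,m\,\nu\,(n+N)$. For every stabilizing controller $\mathcal C$ of order at most $N$,
$$J_\gamma(x_0,\mathcal C^\sharp)\le J_\gamma(x_0,\mathcal C)\qquad\text{for all }x_0\in\mathbb R^n .$$
□

*Proof.* Let $\mathcal C$ be stabilizing and of order at most $N$. At least one such controller exists by SA2. Let $a$ be its closed-loop characteristic polynomial. For any $x_0$, the function $v=Vx_0$ lies in $\mathcal H(a)^m$ and satisfies (16), by (5).

Apply Lemma 2 to the entries of $H^{1/2}v$. This gives $v'\in\mathcal H(\omega^{n+N})^m$ with $v'\equiv v$ and $\|H^{1/2}v'\|_\gamma\le\|H^{1/2}v\|_\gamma$. Since $\chi(z)(zI-F)^{-1}$ is analytic at the $\lambda_j$, the function $v'$ also satisfies (16). In particular, step 2 is feasible for every $x_0$.

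The constraint (16) is linear in $(x_0,v)$, so the unique minimum-norm solution is linear in $x_0$. For real $x_0$ it is real, by uniqueness and conjugation symmetry. It therefore equals $V^\sharp x_0$, and
$$\|H^{1/2}V^\sharp x_0\|_\gamma\le\|H^{1/2}Vx_0\|_\gamma .\tag{17}$$

The pair in step 3 satisfies (4). By (16), its poles are roots of $\omega$ or eigenvalues of $F$ in $\mathbb D$. Its joint degree is at most $n+\deg V^\sharp$, and $\deg V^\sharp\le m(n+N)\deg\omega$ with $\deg\omega=(c_\gamma+2)\nu$. Lemma 1 gives stability and the order bound. The cost inequality follows from (5) and (17). ∎

For $N=0$, the controller $\mathcal C^\sharp$ is at least as good as both LMI designs of [1] and as every iterate of their policy iteration. It also matches the globally best stabilizing gain, even when that gain is chosen separately for each initial state.

**Remark 1.** The assumption on the unit circle cannot be removed. If $n=1$ and $|F|=1$, stabilizing gains have arbitrarily small gap, while every stabilizing controller has a positive gap. □

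**Example 1 revisited.** Here $c_\gamma=2$, $m=\nu=1$ and $n=2$. With $N=0$, Algorithm 1 returns a controller of order at most $8$ that no stabilizing gain outperforms from any initial state. □

### B. Quadratic order is necessary

For $N=0$ and fixed $\gamma$ and $m$, the order in Theorem 3 is $O(n^2)$. No other design can improve this growth.

**Theorem 4.** For every $\gamma\in(0,1)$ and every even $n$, there is a controllable single-input problem (1), with no eigenvalue of $F$ on the unit circle, that has the following property. Any stabilizing controller that is at least as good as every stabilizing gain from every initial state has order at least $n^2/2-n$. □

*Proof.* Let $(A_0,B)$ be a controllable companion pair with characteristic polynomial $z^n+1$. Its roots $\zeta_1,\dots,\zeta_n$ are distinct, nonreal and of modulus one. For small $\delta>0$, take $A=(1+\delta)A_0$, $R=1$ and $Q=\varrho I$.

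Since $\rho(A)<r$, comparison with the input $u=0$ shows that $P_\gamma\to0$, and hence $K_\gamma\to0$, as $\varrho\to0$. Choose $\varrho>0$ so that $\|K_\gamma\|\le\delta$ and the eigenvalues of $F$ satisfy $|\lambda_j-(1+\delta)\zeta_j|\le\delta/2$.

Let $x^j$ be unit right eigenvectors of $F$, and let $w_j$ be the dual left eigenvectors. As $\delta\to0$ we have $F\to A_0$, so $|w_jB|$ is bounded above and away from zero. All constants below are independent of $\delta$.

For any stabilizing controller, let $v_j:=Vx^j$. Multiplying the first identity in (5) by $w_i$ and $x^j$ gives
$$v_j(\lambda_j)=-1/(w_jB),\qquad v_j(\lambda_i)=0\quad(i\ne j).\tag{18}$$
The excess costs from $\operatorname{Re}x^j$ and $\operatorname{Im}x^j$ add up to $\gamma^{-1}H\|v_j\|_\gamma^2$.

For each $j$, pole placement gives a stabilizing gain with closed-loop polynomial
$$a_j(z)=\big[(z-(1-\delta)\zeta_j)(z-(1-\delta)\bar\zeta_j)\big]^{n/2}.$$
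For this gain $v_j\in\mathcal H(a_j)$, so (18) forces
$$v_j(z)=-\frac{a_j(\lambda_j)}{(w_jB)\,a_j(z)}\prod_{i\ne j}\frac{z-\lambda_i}{\lambda_j-\lambda_i}.$$
Hence $\|v_j\|_\gamma\le C\delta^{n/2}$. A controller that is as good as all these gains must therefore satisfy
$$\prod_{j=1}^n\|v_j\|_\gamma\le C\delta^{n^2/2}.\tag{19}$$

Let this controller have order $N$ and closed-loop polynomial $a$. The function $b[a]v_j$ is analytic on $|z|\le r$ and has the same norm as $v_j$. By (18), $|b[a](\lambda_j)|\le C\|v_j\|_\gamma$.

The $\lambda_j$ are uniformly separated, and each is at distance at least $\delta/2$ from $\overline{\mathbb D}$. Therefore $\prod_j|b_p(\lambda_j)|\ge c\delta$ for every $|p|\le1$. Multiplying over the roots of $a$ and using (19), we obtain
$$(c\delta)^{n+N}\le C\delta^{n^2/2}.$$
For sufficiently small $\delta$, this fails for all $N$ with $n+N<n^2/2$. ∎

## VI. Conclusion

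We have determined the exponential rate at which controller memory reduces the price of stability in discounted LQR. The rate is the value of the game (6), and the same formula governs regular $H_2$ output feedback with regional pole constraints. When the optimal closed loop has no eigenvalue on the unit circle, a least-squares design dominates all stabilizing static gains. For a fixed discount factor and number of inputs, its order has the optimal quadratic growth in the state dimension.

Three questions remain. First, we have not identified the exact polynomial factor in (10) when $s>1$. Second, we do not know whether the factor $m$ in Theorem 3 is needed. Third, a small gap forces the state to follow the unstable optimal trajectory for a long time, and our results do not bound the resulting overshoot. It would be useful to know the best rate under a constraint on the transient.
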